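# Random and Bayesian fuzzy equilibria with arbitrarily many agents, the measure problem, and applications to random quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when random abstract economies with uncountably many agents have measurable equilibria. Under the usual assumption of measurable graphs, an equilibrium exists for every set of agents and every complete probability space, and its conditions hold at every state. If the data are only measurable in the state for each fixed profile, the same is true exactly when the set of agents is measure-free and has at most the cardinality of the continuum. Thus Nash's theorem for a continuum of players has a random version for all Carathéodory payoffs if and only if Lebesgue measure has no countably additive extension to all subsets of the unit interval. We also obtain Bayesian equilibria with private information, solutions of random quasi-variational inequalities, and a random Schauder–Tychonoff theorem for arbitrary compact convex sets.

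AMS Subject Classification: 47H10, 47H40, 91B50, 91A44, 28B20, 03E55.

## 1. INTRODUCTION

The equilibrium theorems of Shafer and Sonnenschein [16] and of Yannelis and Prabhakar [23] were extended to arbitrary sets of agents by Toussaint [19] and Ionescu Tulcea [8]. For random economies one asks for an equilibrium which depends measurably on the state. Such results were proved by Yannelis and Rustichini [24], by Tan and Yuan [18] and, for discontinuous preferences, by Bhowmik and Yannelis [2]. Their tools, such as the selection theorem of [9], need a Polish or Suslin space of profiles, and so allow only countably many agents. Recent work in random normed modules gives a random Kakutani theorem [20] and conditional equilibria for finitely many players [7]. Kim and Yannelis [10] admit any set of players in Bayesian games described by utilities and information partitions.

Patriche [13] introduced Bayesian abstract fuzzy economies and stated equilibrium, quasi-variational and fixed point theorems for a "countable or uncountable" set of agents. In the uncountable case, however, the space of profiles is not metrizable. The selection theorem used there no longer applies, and the lifting of upper semicontinuity fails for $\aleph_1$ agents (Remark 2). For random economies there is a further difficulty: the exceptional null sets of the individual agents may cover all the states.

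In this paper we settle the uncountable case for random economies with compact convex metrizable action sets. Theorems 1 and 2 give the following answer, in which $\mathfrak c$ is the cardinality of the continuum.

| Data | Complete probability spaces allowed | Sets of agents for which equilibria always exist |
|---|---|---|
| measurable graphs | all | all |
| separately measurable | separable, of cardinality $\le\mathfrak c$ | all |
| separately measurable | all separable ones | exactly those of cardinality $\le\mathfrak c$ |
| separately measurable | all | exactly the measure-free ones of cardinality $\le\mathfrak c$ |

Theorems 3 and 4 treat private information. Theorem 6 removes all separability and metrizability assumptions from the random Schauder theorem.

The main step shows that the closure of a random open subset of a product depends almost surely on one fixed countable set of coordinates. Its deterministic form is in Ross and Stone [15], and our proof uses a theorem of Gitik and Shelah [6]. Related conditions on cardinals occur in the study of sequentially continuous functions on products [11], [12] and of measurability in $C(2^\kappa)$ [1], [14]. The idea of replacing a separately measurable correspondence by a smaller and more regular one goes back to Engl [4]. The enlargement of constraints in the proof of Theorem 1 follows [8].

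Section 2 fixes the notation. Section 3 presents the models and the equilibrium theorems, and Section 4 the applications. The results quoted from the literature are collected in the Appendix.

## 2. NOTATION AND DEFINITIONS

Vector spaces are real and locally convex spaces are Hausdorff. We write $2^Y$ for the set of all subsets of $Y$ and $\mathcal B(Y)$ for the Borel $\sigma$-algebra. If $X=\prod_{i\in I}X_i$ and $J\subset I$, then $x_J=\pi_J(x)$ is the projection of $x$ to $X_J=\prod_{i\in J}X_i$. A set is *determined by* $J$ if membership in it depends only on $x_J$. A set $V$ is *sequentially open* if every sequence converging to a point of $V$ is eventually in $V$.

Throughout, $(\Omega,\mathcal F,\mu)$ is a complete probability space. It is *separable* if $\mathcal F$ is separable for the pseudometric $\mu(M\triangle M')$. We write $\mu^*$ for outer measure and $\widehat E$ for a measurable envelope of $E\subset\Omega$. Recall that $\mu^*(E\cap M)=\mu(\widehat E\cap M)$ for $M\in\mathcal F$, that $\bigcup_n\widehat{E_n}$ is an envelope of $\bigcup_nE_n$, and that
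$$\mu^*(\liminf E_n)\le\liminf\mu^*(E_n).\tag{1}$$

**Definition 1.** A set $I$ is *measure-free* if no countably additive probability on $2^I$ vanishes on all singletons.

By Ulam [21], every set smaller than all weakly inaccessible cardinals is measure-free. The interval $[0,1]$ is measure-free if and only if Lebesgue measure has no countably additive extension to $2^{[0,1]}$ (see [5, Chapter 54]). We shall use two conditions:

(C1) $\mu$ is separable and $\min(|I|,|\Omega|)\le\mathfrak c$;

(C2) $I$ is measure-free and $|I|\le\mathfrak c$.

The completion of a Borel probability on a Polish space satisfies (C1) for every $I$.

**Definition 2.** Let $X$ be a topological space, $Y$ a Polish space and $T:\Omega\times X\to2^Y$.

1. $T$ has a *measurable graph* if its graph belongs to $\mathcal F\otimes\mathcal B(X)\otimes\mathcal B(Y)$.
2. $T$ is *separately measurable* if, for each $x$, the graph of $T(\cdot,x)$ belongs to $\mathcal F\otimes\mathcal B(Y)$.
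3. $T$ is *reducible* if $T(\omega,x)=T'(\tau(\omega),x)$, where $T'$ is separately measurable and $\tau$ is a measure-preserving map onto a complete separable probability space $\Omega'$ with $|\Omega'|\le\mathfrak c$.

**Lemma 1.** *Finitely many correspondences with measurable graphs are reducible by a common map $\tau$.*

*Proof.* Only countably many sets $M_n\in\mathcal F$ are needed to generate the graphs. Put $\tau=(1_{M_n})_n$ and $\Omega'=\tau(\Omega)\subset\{0,1\}^{\mathbb N}$, with the completion of the image measure on $\mathcal B(\Omega')$. Each graph is the preimage of a set in $\mathcal B(\Omega')\otimes\mathcal B(X)\otimes\mathcal B(Y)$. $\square$

**Definition 3.** A *random open subset* of $X$ is a family of open sets $U(\omega)\subset X$ such that $U^x=\{\omega:x\in U(\omega)\}$ belongs to $\mathcal F$ for every $x$.

A *fuzzy mapping* is a map $\mathbf T:\Omega\times X\to[0,1]^Y$. Its *cut* at the level $t:X\to(0,1]$ is the correspondence $T(\omega,x)=\{y:\mathbf T(\omega,x)(y)\ge t(x)\}$. As in [13], all assumptions concern cuts. Every ordinary correspondence is a cut of its indicator function.

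## 3. EQUILIBRIUM EXISTENCE FOR ABSTRACT FUZZY ECONOMIES WITH ARBITRARILY MANY AGENTS

### 3.1 THE MODELS

Let $I$ be any nonempty set of agents.

**Definition 4.** A *random abstract fuzzy economy* gives each agent $i$ an action set $X_i$, a fuzzy constraint mapping and a fuzzy preference mapping, with their levels. Their cuts are denoted by $A_i,P_i:\Omega\times X\to2^{X_i}$, where $X=\prod_iX_i$. A *random fuzzy equilibrium* is a map $\xi:\Omega\to X$ with measurable coordinates such that, for every $i$ and every $\omega$,
$$\xi_i(\omega)\in\operatorname{cl}A_i(\omega,\xi(\omega)),\qquad A_i(\omega,\xi(\omega))\cap P_i(\omega,\xi(\omega))=\emptyset.$$

For the Bayesian model, let $Y$ be a separable Banach space. Agent $i$ has an information $\sigma$-algebra $\mathcal F_i\subset\mathcal F$ containing all null sets. The cut $X_i(\omega)\subset Y$ of the agent's fuzzy action mapping is nonempty, convex and weakly compact. Its graph belongs to $\mathcal F_i\otimes\mathcal B(Y)$, and it is bounded in norm by an integrable function $r_i$.

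Let $L_i\subset L_1(\mu,Y)$ be the set of classes of $\mathcal F_i$-measurable selections of $X_i$, with the weak topology. It is nonempty, convex and compact by Diestel's theorem. Put $L=\prod_iL_i$.

**Definition 5.** In a *Bayesian abstract fuzzy economy*, agent $i$ also has a fuzzy constraint mapping and a fuzzy preference relation, with cuts $A_i(\omega,x)\subset X_i(\omega)$ and $P_i(\omega,x)\subset X_i(\omega)^2$ for $(\omega,x)\in\Omega\times L$. Here $(v,y)\in P_i(\omega,x)$ means that $y$ is preferred to $v$. A *Bayesian fuzzy equilibrium* is a profile $\xi$ of $\mathcal F_i$-measurable selections of the $X_i$ such that, for every $i$ and every $\omega$,
$$\xi_i(\omega)\in A_i(\omega,\xi),\qquad(\xi_i(\omega),y)\notin P_i(\omega,\xi)\ \text{ for all }y\in A_i(\omega,\xi).$$

**Remark 1.** This is the setting of [13], except that the reference action $v$ is a separate variable. We display it because $x\mapsto x_i(\omega)$ is not a continuous operation on $L$.

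### 3.2 RANDOM OPEN SUBSETS OF A PRODUCT

In Lemmas 2–4 we assume that **(C1) holds or $I$ is measure-free**. The maps $a$ and $S$ below need not be measurable.

**Lemma 2.** *Let $\mu^*(E)>0$ and let $a:E\to I$ have null fibres. Then there are sets $T_n\subset I$ with $T_n\downarrow\emptyset$ and $\inf_n\mu^*(a^{-1}(T_n))>0$.*

*Proof.* Let $\mu_E$ be the measure $M\cap E\mapsto\mu^*(M\cap E)$ on the trace of $\mathcal F$, and let $\mathfrak A$ be its measure algebra. By Sikorski's theorem, the quotient map extends to a Boolean homomorphism $h:2^E\to\mathfrak A$. Put $\nu(T)=\mu_E(h(a^{-1}(T)))$. Then $\nu$ is finitely additive, $\nu(I)>0$ and $\nu(T)\le\mu^*(a^{-1}(T))$.

If the conclusion fails, $\nu$ is countably additive. It vanishes on singletons, so $I$ is not measure-free, and (C1) holds. Then $\nu$ is concentrated on $a(E)$, which can be identified with a subset of $[0,1]$. It has no atoms, since repeated bisection of an atom would give a point of positive measure. Its measure algebra embeds isometrically in the separable space $\mathfrak A$. This contradicts the Gitik–Shelah theorem. $\square$

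We give $2^I$ the product topology.

**Lemma 3.** *Let $S(\omega)\subset I$ be finite for each $\omega$. There is a countable $C\subset I$ such that, for every sequentially open $\mathcal N\subset2^I$ with $C\in\mathcal N$,*
$$\sup_{T\in\mathcal N}\mu^*\{\omega:S(\omega)\subset T\}=1.$$

*Proof.* For $D\subset\Omega$ put $D_T=\{\omega\in D:S(\omega)\subset T\}$. Call $D$ *good for $S$* if there is a countable $C$ with the following property. Whenever $\mathcal N$ is sequentially open, $C\subset R\in\mathcal N$ and $\varepsilon>0$, there is $T\in\mathcal N$ with $T\supset R$ and $\mu^*(D_T)>\mu^*(D)-\varepsilon$. It suffices to show that $\Omega$ is good.

A countable union $D$ of good sets $D^m$ is good. Indeed, take the union of their countable sets, and choose $r$ such that the envelopes of $D^1,\dots,D^r$ cover $\widehat D$ up to measure $\varepsilon/2$. Enlarge $R$ successively $r$ times within $\mathcal N$, to obtain $T$ with $\mu^*(D^m_T)>\mu^*(D^m)-\varepsilon/(2r)$ for $m\le r$. Comparing envelopes gives $\mu^*(D_T)>\mu^*(D)-\varepsilon$.

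Consequently, $D$ is good if each of its non-null subsets contains a non-null good set. To see this, choose a good $G\subset D$ of maximal outer measure. Then $D\setminus\widehat G$ is null, so $\mu^*(G)=\mu^*(D)$ and $D$ is good.

We now prove by induction on $k$, for all maps $S$, that every set $D$ on which $|S|=k$ is good. This will finish the proof. The case $k=0$ is trivial. Let $|S|=k+1$ on a non-null set $D$. By the preceding paragraph it is enough to find a non-null good subset of every such $D$. Choose $a(\omega)\in S(\omega)$ for $\omega\in D$, and put $S'(\omega)=S(\omega)\setminus\{a(\omega)\}$.

If a fibre $a^{-1}(i)$ is non-null, it is good for $S'$ by induction. Adding $i$ to its countable set shows that it is good for $S$.

Otherwise take $T_n$ from Lemma 2. Let $M$ be the intersection of decreasing envelopes of the sets $a^{-1}(T_n)$, and put $E_n=a^{-1}(T_n)\cap M$. Then
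$$\mu^*(E_n)=\mu(M)=\mu^*(D\cap M)>0.$$
Each $E_n$ is good for $S'$, with some countable set $C_n$. Put $C=\bigcup_nC_n$, and let $C\subset R\in\mathcal N$. Since $R\cup T_n\to R$, we have $R\cup T_n\in\mathcal N$ for some $n$. Enlarge this set to $T\in\mathcal N$ such that
$$\mu^*\{\omega\in E_n:S'(\omega)\subset T\}>\mu(M)-\varepsilon.$$
For these $\omega$ we also have $a(\omega)\in T_n\subset T$. Hence $D\cap M$ is good for $S$. $\square$

**Lemma 4.** *Let $U$ be a random open subset of a product $X=\prod_{i\in I}X_i$ of topological spaces, and let $q\in X$. There is a countable $C\subset I$ such that, whenever $z_C=q_C$ and $V\ni z$ is sequentially open,*
$$\inf_{y\in V}\mu(U^q\setminus U^y)=0.$$

*Proof.* For $\omega\in U^q$ choose a finite $S(\omega)$ such that every point agreeing with $q$ on $S(\omega)$ lies in $U(\omega)$. Put $S(\omega)=\emptyset$ otherwise, and take $C$ from Lemma 3.

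Let $y(T)$ agree with $q$ on $T$ and with $z$ elsewhere. This point depends continuously on $T$, and $y(C)=z$. So Lemma 3 applies to $\mathcal N=\{T:y(T)\in V\}$. The conclusion follows because the measurable set $U^q\setminus U^{y(T)}$ is disjoint from $\{\omega:S(\omega)\subset T\}$. $\square$

**Proposition 1.** *Assume (C1) or (C2). Let $U$ be a random open subset of a product $X=\prod_{i\in I}X_i$ of nonempty compact metrizable spaces. Then there is a countable $J\subset I$ which determines $\operatorname{cl}U(\omega)$ for almost every $\omega$. Moreover, $\{\omega:x\in\operatorname{cl}U(\omega)\}\in\mathcal F$ for every $x$.*

*Proof.* Suppose first that $|I|\le\mathfrak c$, so that all subproducts are separable. Let $Q\subset X$ be countable and dense. Let $J$ be the union of the countable sets given by Lemma 4 for the points of $Q$.

Fix $q\in Q$ and $z$ with $z_J=q_J$. We claim that $E=\{\omega\in U^q:z\notin\operatorname{cl}U(\omega)\}$ is null. If $\mu^*(E)=2\delta>0$, then
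$$V=\{y:\mu^*\{\omega\in E:y\notin\operatorname{cl}U(\omega)\}>\delta\}$$
contains $z$ and is sequentially open by (1). Each $y\in V$ satisfies $\mu(U^q\setminus U^y)>\delta$, contrary to Lemma 4.

Apply the claim to every $q\in Q$ and to a countable dense set of points $z$ in the fibre $\pi_J^{-1}(q_J)$. Outside one null set, $q\in Q\cap U(\omega)$ then implies that this whole fibre lies in $\operatorname{cl}U(\omega)$. Since $Q\cap U(\omega)$ is dense in $U(\omega)$ and $\pi_J$ is open,
$$\operatorname{cl}U(\omega)=\pi_J^{-1}\big(\operatorname{cl}\{q_J:q\in Q\cap U(\omega)\}\big).$$
This gives both assertions, because $Q$ is countable and $X_J$ is metrizable.

It remains to consider a separable $\mu$ with $|\Omega|\le\mathfrak c$. For each $\omega$ choose a maximal disjoint family of nonempty basic open subsets of $U(\omega)$. It is countable, and its union $W(\omega)$ is dense in $U(\omega)$. One set $I_0$ with $|I_0|\le\mathfrak c$ determines all the $W(\omega)$. Fix $p\in X_{I\setminus I_0}$ and put $U_0(\omega)=\{w\in X_{I_0}:(w,p)\in U(\omega)\}$. This random open set lies between $\pi_{I_0}W(\omega)$ and its closure. Therefore $\operatorname{cl}U(\omega)=\pi_{I_0}^{-1}(\operatorname{cl}U_0(\omega))$, and the first case applies to $U_0$. $\square$

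### 3.3 EXISTENCE OF THE RANDOM FUZZY EQUILIBRIUM

Two more lemmas are needed, and neither restricts $I$ or $\mu$. The first handles the uncountably many exceptional sets.

Let $K$ be a nonempty compact subset of a product $\prod_{i\in I}X_i$ of compact metrizable spaces. For each $i$, suppose we are given closed sets $H_i(\omega)\subset K$, a null set $N_i$ and a countable set $J_i\subset I$ containing $i$. Call $G\subset I$ *saturated* if $J_i\subset G$ for all $i\in G$. The smallest saturated set containing $i$ is countable, and we denote it by $\bar J_i$. Put $H_G(\omega)=K\cap\bigcap_{i\in G}H_i(\omega)$.

**Lemma 5.** *Suppose that:*

*(a) for each $i$ there is $\Gamma_i\in\mathcal F\otimes\mathcal B(X_{J_i})$ such that $H_i(\omega)=\{x\in K:(\omega,x_{J_i})\in\Gamma_i\}$ for $\omega\notin N_i$;*

*(b) if $G$ is saturated (possibly empty), $\omega\notin\bigcup_{i\in G}N_i$ and $z\in H_G(\omega)$, then some $x\in H_I(\omega)$ satisfies $x_G=z_G$.*

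*Then there is a map $\xi$ with measurable coordinates such that $\xi(\omega)\in H_I(\omega)$ for every $\omega$.*

*Proof. Step 1.* A *partial solution* on a saturated set $G$ is a family of measurable maps $\eta_i:\Omega\to X_i$, $i\in G$, such that for each countable saturated $C\subset G$ we have $\eta_C(\omega)\in\pi_CH_I(\omega)$ a.e. The empty family is a partial solution by (b). The union of a chain is also one: a countable $C$ is an increasing union of countably many of its intersections with the domains, and $H_I(\omega)$ is compact. Take a maximal partial solution, with domain $G$.

Let $J$ be countable and saturated. For countable saturated $C\subset G$ put
$$Z_C(\omega)=\{x_J:x\in H_I(\omega),\ x_C=\eta_C(\omega)\}.$$
These sets are compact, are a.e. nonempty, and decrease as $C$ increases. With $B=C\cup J$, conditions (a) and (b) give, for almost every $\omega$,
$$\pi_BH_I(\omega)=\{w\in\pi_BK:(\omega,w_{J_i})\in\Gamma_i\text{ for all }i\in B\}.$$
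By the projection theorem, $\{\omega:Z_C(\omega)\cap O\ne\emptyset\}$ is measurable for open $O$.

Let $(O_n)$ be a base of $X_J$. The number $\sum_n2^{-n}\mu\{Z_C\cap O_n\ne\emptyset\}$ attains its infimum at some $C_0$, namely the union of a minimizing sequence. Then $Z_C=Z_{C_0}$ a.e. for each $C\supset C_0$. Let $\zeta$ be a measurable a.e. selection of $Z_{C_0}$. It is an a.e. selection of every $Z_C$, so putting $\eta_i=\zeta_i$ for $i\in J\setminus G$ gives a partial solution on $G\cup J$. By maximality $J\subset G$. Hence $G=I$.

*Step 2.* Let $\rho$ be a lifting of $L_\infty(\mu)$. The multiplicative functional $g\mapsto\rho(g\circ\eta_i)(\omega)$ on $C(X_i)$ is evaluation at a point $\eta'_i(\omega)$. Since $C(X_i)$ is separable, $\eta'_i=\eta_i$ a.e. By the Stone–Weierstrass theorem,
$$g(\eta'(\omega))=\rho(g\circ\eta)(\omega)$$
for every continuous $g$ depending on finitely many coordinates. If such a $g$ vanishes on $K$, then $g\circ\eta=0$ a.e., so $g\circ\eta'=0$ everywhere. Thus $\eta'(\omega)\in K$ for every $\omega$.

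*Step 3.* By (a), the set $M_i=N_i\cup\{\omega:\eta'(\omega)\notin H_i(\omega)\}$ is null. For each $\omega$ the set
$$G(\omega)=\{i:\omega\notin M_j\text{ for all }j\in\bar J_i\}$$
is saturated. By (b), choose $\xi(\omega)\in H_I(\omega)$ agreeing with $\eta'(\omega)$ on $G(\omega)$. Then $\xi_i=\eta'_i$ outside the null set $\bigcup_{j\in\bar J_i}M_j$, so $\xi_i$ is measurable. $\square$

Now let each $X_i$ be a nonempty compact convex subset of a locally convex space. Call a closed set $H\subset X$ *$i$-admissible* if, for every open $W\supset H$, there is a continuous $f:X\to X_i$ with $\{x:f(x)=x_i\}\subset W$.

**Lemma 6.** *(a) Let $U_d$, $d\in D\subset X_i$, be open subsets of $X$ such that $x_i\notin\operatorname{co}\{d:x\in U_d\}$ for all $x$. Then $X\setminus\bigcup_dU_d$ is $i$-admissible.*

*(b) If the sets $H^k$ are $i$-admissible, so is $\operatorname{Ls}H^k=\bigcap_m\operatorname{cl}\bigcup_{k\ge m}H^k$.*

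*(c) If $z\in X$ and $H_i$ is $i$-admissible for each $i\notin G$, then some $x\in\bigcap_{i\notin G}H_i$ satisfies $x_G=z_G$.*

*Proof.* (a) Cover $X$ by $W$ and finitely many $U_d$, and take a subordinate partition of unity $\lambda_W,\lambda_d$. The map $f(x)=\lambda_W(x)x_i+\sum_d\lambda_d(x)d$ has the required property.

(b) By compactness, every open set containing $\operatorname{Ls}H^k$ contains some $H^k$.

(c) Put $Z=\{x:x_G=z_G\}$. If the assertion fails, there are finitely many indices $i\notin G$ and closed neighbourhoods $W_i$ of $H_i$ with $Z\cap\bigcap W_i=\emptyset$. Take corresponding maps $f_i$. Replacing $x_i$ by $f_i(x)$ for these indices defines a continuous self-map of $Z$. It has a fixed point, which lies in $Z\cap\bigcap W_i$, a contradiction. $\square$

We can now prove the main result.

**Theorem 1.** *Let $I$ be any set. A random abstract fuzzy economy has a random fuzzy equilibrium if the following hold for each $i\in I$.*

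*A.1) $X_i$ is a nonempty compact convex metrizable subset of a locally convex space.*

*A.2) $A_i$ has nonempty convex values, and $\operatorname{cl}A_i(\omega,\cdot)$ is upper semicontinuous for each $\omega$.*

*A.3) $x_i\notin\operatorname{co}P_i(\omega,x)$ for all $(\omega,x)$, and one of the following holds:*

- *(a) the sets $\{x:y\in(A_i\cap P_i)(\omega,x)\}$ are open, and each nonempty value of $A_i\cap P_i$ has nonempty interior in $X_i$;*
- *(b) for each $\omega$, $A_i(\omega,\cdot)$ is lower semicontinuous and $P_i(\omega,\cdot)$ has an open graph.*

*A.4) One of the following holds:*

- *(a) $A_i$ and $P_i$ have measurable graphs;*
- *(b) $A_i$ and $P_i$ are separately measurable, and (C1) or (C2) holds.*

*Proof.* Fix $i$, write $A=A_i$ and $P=P_i$, and put
$$E(\omega)=\{x:x_i\in\operatorname{cl}A(\omega,x),\ (A\cap P)(\omega,x)=\emptyset\}.$$
We shall construct $i$-admissible sets $H_i(\omega)\subset E(\omega)$ satisfying condition (a) of Lemma 5 with $K=X$. This is enough. Once it is done for all $i$, Lemma 6(c) gives condition (b) of Lemma 5, and that lemma yields the equilibrium.

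Under A.4(a), we make the construction on the space $\Omega'$ of Lemma 1, which satisfies (C1), and pull it back by $\tau$. We may therefore assume A.4(b). Countably many continuous linear functionals separate the points of $X_i$, so we may also regard $X_i$ as a compact convex subset of $\ell_2$.

*Step 1. Absorbing the constraint, under A.3(a).* Define
$$R_0(\omega,x)=\Big\{y\in X_i:\inf_{b\in A(\omega,x)}\langle y-x_i,b-x_i\rangle>0\Big\},\qquad R=R_0\cup(A\cap P).$$
The values of $R_0$ are open in $X_i$, and its lower sections are open by A.2.

If $x_i\in\operatorname{cl}A(\omega,x)$, then $R_0(\omega,x)$ is empty. Otherwise let $b^*$ be the point of $\operatorname{cl}A(\omega,x)$ nearest to $x_i$. Then $b^*\in R_0(\omega,x)$, and both $R_0(\omega,x)$ and $A(\omega,x)$ lie in the half-space $\{y:\langle y-x_i,b^*-x_i\rangle>0\}$. In both cases $x_i\notin\operatorname{co}R(\omega,x)$.

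Let $D\subset X_i$ be countable and dense, and put $U_d(\omega)=\{x:d\in R(\omega,x)\}$ for $d\in D$. These are random open sets, by the projection theorem. Every nonempty value of $R$ meets $D$, so
$$E(\omega)=X\setminus\bigcup_dU_d(\omega),\qquad x_i\notin\operatorname{co}\{d:x\in U_d(\omega)\}.\tag{2}$$
In particular, $E(\omega)$ is $i$-admissible.

*Step 2. Passing to countably many coordinates.* For each nonempty finite $F\subset D$ put $X^F=\{x:x_i\in\operatorname{co}F\}$. This is again a product of compact metrizable spaces. Apply Proposition 1 to its random open subsets $U_d\cap X^F$. We obtain one countable $J\ni i$ and one null set $N$ such that all the sets
$$K_d^F(\omega)=\operatorname{cl}(U_d(\omega)\cap X^F),\qquad\omega\notin N,$$
are determined by $J$. Choose countable sets $Q^F\subset X^F$ whose projections are dense in $\pi_JX^F$. For $\omega\notin N$ put
$$Z_d(\omega)=\operatorname{cl}\bigcup_F\{q_J:q\in Q^F\setminus K_d^F(\omega)\},\qquad U'_d(\omega)=\{x:x_J\notin Z_d(\omega)\}.$$
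The distance from $w\in X_J$ to $Z_d(\omega)$ is a countable infimum of jointly measurable functions. Hence $Z_d$ has a measurable graph. We claim that
$$U_d(\omega)\subset U'_d(\omega),\qquad U'_d(\omega)\cap X^F\subset K_d^F(\omega).\tag{3}$$

Suppose $x\in U_d(\omega)$ and $x_J=q_J$ with $q\in Q^F$. Then $x\in X^F$, and so $q\in K_d^F(\omega)$. Thus the open set $\pi_JU_d(\omega)$ misses $Z_d(\omega)$, which proves the first inclusion. Next, $X^F\setminus K_d^F(\omega)$ is open in $X^F$ and determined by $J$. For each of its points $x$, the projection $x_J$ is therefore a limit of points $q_J$ with $q\in Q^F\setminus K_d^F(\omega)$. This proves the second inclusion.

It follows that $x_i\notin\operatorname{co}\{d:x\in U'_d(\omega)\}$ for all $x$. Otherwise, for some $F$, the relatively open set $W=X^F\cap\bigcap_{d\in F}U'_d(\omega)$ would be nonempty. By (3), the finitely many sets $U_d(\omega)\cap W$, $d\in F$, would be open and dense in $W$. A common point would contradict (2).

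Put $H_i(\omega)=X\setminus\bigcup_dU'_d(\omega)$ for $\omega\notin N$, and $H_i(\omega)=E(\omega)$ for $\omega\in N$. By (3) and Lemma 6(a), these sets have the required properties.

*Step 3. The case A.3(b).* The function $\operatorname{dist}(y,A(\omega,x))$ is continuous in $(x,y)$ and measurable in $\omega$. Put
$$A^k(\omega,x)=\{y\in X_i:\operatorname{dist}(y,A(\omega,x))<1/k\}.$$
By convexity, the closure of this set is given by the corresponding weak inequality. Hence $(A^k,P)$ satisfies A.2, A.3(a) and A.4(b). Steps 1 and 2 give $i$-admissible sets
$$H^k(\omega)\subset\{x:\operatorname{dist}(x_i,A(\omega,x))\le1/k,\ (A\cap P)(\omega,x)=\emptyset\}.$$
The sets on the right are closed by A.3(b), and they decrease to $E(\omega)$. Thus $H_i(\omega)=\operatorname{Ls}H^k(\omega)$ is contained in $E(\omega)$, and it is $i$-admissible by Lemma 6(b).

Take the unions $J$ and $N$ of the countable sets and the null sets associated with the $H^k$. In $X_J$, measurability of graphs is preserved by countable unions, countable intersections and closures of values. So condition (a) of Lemma 5 holds. $\square$

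The restrictions on $I$ in A.4(b) are exact.

**Theorem 2.** *Fix $I$, and consider the separately measurable economies satisfying A.1–A.3.*

*i) All such economies, on all complete probability spaces, have random fuzzy equilibria if and only if $I$ is measure-free and $|I|\le\mathfrak c$.*

*ii) All such economies, on all complete separable probability spaces, have random fuzzy equilibria if and only if $|I|\le\mathfrak c$.*

*The counterexamples can be chosen to be games with actions in $[0,1]$, payoffs strictly concave in the player's own action, and a unique Nash equilibrium at each state. They remain counterexamples if a null set of states is discarded.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, single out an agent $0$ and put $I'=I\setminus\{0\}$. We use unconstrained games with payoffs $-(x_i-f_i(\omega,x))^2$, where $f_i$ takes values in $[0,1]$, is measurable in $\omega$, is continuous in $x$ and does not depend on $x_i$. The strict preferences satisfy A.3(b), and the equilibria at $\omega$ are the fixed points of $f(\omega,\cdot)$.

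Suppose that $|I|>\mathfrak c$. Let
$$\Omega=\{(\alpha,\beta,e):\alpha,\beta\in I',\ \alpha\ne\beta,\ e\in\{0,1\}\}.$$
Call a set null if it is covered by countably many sets $N_x=\{(\alpha,\beta,e):x_\alpha\ne x_\beta\}$, where $x\in[0,1]^I$. Countably many real functions cannot separate the points of $I'$. Hence the complement of each null set contains both $(\alpha,\beta,0)$ and $(\alpha,\beta,1)$ for some $\alpha,\beta$. The null sets and their complements therefore form a complete probability space with values $0$ and $1$. It is separable, and $e$ is not measurable on it.

For $\gamma\in I'$ put $f_\gamma=e$ if $\gamma=\alpha$, and $f_\gamma=0$ otherwise. Put $f_0=|x_\alpha-x_\beta|$. For fixed $x$ each of these functions vanishes a.e., since $\{\alpha=\gamma\}\subset N_{1_{\{\gamma\}}}$. The unique fixed point has $x_0=e$, so there is no measurable equilibrium.

Suppose next that $I$ is not measure-free. Let $\nu$ be a probability on $2^{I'}$ vanishing on singletons. On $\Omega=I'\times\{0,1\}$, with points $(\alpha,e)$, take the completion of the measure $T\times\{0,1\}\mapsto\nu(T)$. Every function of $\alpha$ is measurable, but $e$ is not. Define $f_\gamma$ as before and put $f_0=x_\alpha$. These functions are measurable for fixed $x$, and again the unique fixed point has $x_0=e$. $\square$

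Taking $I=[0,1]$ gives the following consequence.

**Corollary 1.** *The following statements are equivalent.*

*i) On every complete probability space, every game with player set $[0,1]$, actions in $[0,1]$ and payoffs $u_i(\omega,x)$ measurable in $\omega$, continuous in $x$ and concave in $x_i$ has a random Nash equilibrium.*

*ii) Lebesgue measure has no countably additive extension to all subsets of $[0,1]$.*

Statement i) thus follows from the continuum hypothesis. By Solovay [17], it is independent of ZFC if the existence of a measurable cardinal is consistent.

### 3.4 EXISTENCE OF THE BAYESIAN FUZZY EQUILIBRIUM

We use the Bayesian setting of Section 3.1. For the data of agent $i$, the notions of Definition 2 now refer to $\mathcal F_i$.

**Theorem 3.** *Let $I$ be any set. For each $i$, let $B_i:\Omega\times L\to2^Y$ satisfy:*

*(a) $B_i(\omega,x)$ is a nonempty closed convex subset of $X_i(\omega)$;*

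*(b) $B_i(\omega,\cdot)$ is upper semicontinuous for the weak topology of $Y$;*

*(c) either $B_i$ is reducible, or it is separately measurable and one of the following holds: (C1), or $I$ is measure-free.*

*Then there are $\mathcal F_i$-measurable maps $\xi_i$ with $\xi_i(\omega)\in B_i(\omega,\xi)$ for every $i$ and every $\omega$.*

*Proof.* We first record a standard property of $L$.

(F) If $z\in\operatorname{cl}Q$ and each point of $Q$ differs from $z$ in only countably many coordinates, then a sequence in $Q$ converges to $z$.

Indeed, in a countable subproduct every closure point of a set is a sequential limit (Theorem 12). Choose increasing countable sets $J_n$ and countable sets $Q_n\subset Q$ such that $z_{J_n}\in\operatorname{cl}\pi_{J_n}Q_n$ and the points of $Q_n$ agree with $z$ outside $J_{n+1}$. Then apply the same fact to $\bigcup_nQ_n$ in the subproduct over $\bigcup_nJ_n$.

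Fix $i$ and put $\Phi(x)=\{y\in L_i:y(\omega)\in B_i(\omega,x)\text{ a.e.}\}$. This set is nonempty by the measurable selection theorem. We shall find inside $\Phi$ a correspondence with closed graph and nonempty convex values.

For $\ell\in Y'$ let $s_\ell(\omega,x)=\max\{\ell(b):b\in B_i(\omega,x)\}$. This function is measurable in $\omega$, upper semicontinuous in $x$, and bounded in absolute value by $\|\ell\|r_i(\omega)$. For $\gamma=(M,\ell,c)\in\mathcal F_i\times Y'\times\mathbb R$ put
$$W_\gamma=\Big\{x\in L:\int_Ms_\ell(\omega,x)\,d\mu<c\Big\},\qquad O_\gamma=\Big\{y\in L_i:\int_M\ell(y(\omega))\,d\mu\le c\Big\}.$$
By Fatou's lemma, $W_\gamma$ is sequentially open. Since $Y'$ is weak\* separable, it is separable in the Mackey topology. So countably many functionals separate points from weakly compact convex sets, and
$$\Phi(x)=\bigcap\{O_\gamma:x\in W_\gamma\}.\tag{4}$$

*Claim. Every sequentially open set $V$ which meets $\operatorname{cl}W_\gamma$ meets $W_\gamma$.*

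For $q\in W_\gamma$ choose $\varepsilon>0$ with $\int_Ms_\ell(\omega,q)\,d\mu+2\varepsilon<c$. Consider the random open set
$$U(\omega)=\{x:s_\ell(\omega,x)<s_\ell(\omega,q)+\varepsilon\}.$$
We have $U^q=\Omega$. Since $r_i$ is integrable, $y\in W_\gamma$ whenever $\mu(\Omega\setminus U^y)$ is small enough. Apply Lemma 4, on $\Omega'$ if $B_i$ is reducible. It gives a countable $C(q)$ such that every sequentially open set containing a point which agrees with $q$ on $C(q)$ meets $W_\gamma$.

Now let $z\in V\cap\operatorname{cl}W_\gamma$. For $q\in W_\gamma$, let $q'$ agree with $q$ on $C(q)$ and with $z$ elsewhere. A basic neighbourhood of $z$ which contains $q$ also contains $q'$. By (F), a sequence of points $q'$ converges to $z$. One of them lies in $V$, which proves the claim.

We also have $W_\gamma\subset\operatorname{int}\operatorname{cl}W_\gamma$. Otherwise some $z\in W_\gamma$ would lie in the closure of the open set $L\setminus\operatorname{cl}W_\gamma$. The points differing from $z$ in finitely many coordinates are dense in $L$. So (F) would give a sequence in that open set converging to $z$, although $W_\gamma$ is sequentially open.

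Define
$$\Psi_i(x)=\bigcap\{O_\gamma:x\in\operatorname{int}\operatorname{cl}W_\gamma\}.$$
This correspondence has a closed graph and convex values, and $\Psi_i(x)\subset\Phi(x)$ by (4). To see that its values are nonempty, suppose that $x\in V_0=\bigcap_{k\le n}\operatorname{int}\operatorname{cl}W_{\gamma_k}$. By the claim, the sequentially open sets $V_k=V_{k-1}\cap W_{\gamma_k}$ are successively nonempty. For $x'\in V_n$ we get $\emptyset\ne\Phi(x')\subset\bigcap_{k\le n}O_{\gamma_k}$. Compactness of $L_i$ now gives $\Psi_i(x)\ne\emptyset$.

By the Fan–Glicksberg theorem, $\prod_i\Psi_i$ has a fixed point $\xi$. Changing a representative of each $\xi_i$ on a null set does not change $\xi\in L$, and makes the inclusions hold at every state. $\square$

**Remark 2.** The correspondence $\Phi$ itself need not be upper semicontinuous. Let $\Omega=I$ be the set of countable ordinals, with the countable–cocountable probability, and let $X_i=[0,1]$. Then $L=[0,1]^I$. Let $x^\beta$ be the indicator of $[0,\beta)$. Put $B_i(\omega,x)=[0,1]$ on the compact set $\{x^\beta:\beta\le\omega\}$, and $B_i(\omega,x)=\{0\}$ elsewhere. The hypotheses of Theorem 3 hold. However, $\Phi(x^\beta)=[0,1]$, the net $x^\beta$ converges to $\mathbf 1$, and $\Phi(\mathbf 1)=\{0\}$.

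Also, $\mathcal F_i$-measurability cannot be replaced by the $\mathcal F$-measurability assumed in [13]. Take $\Omega=X_i=[0,1]$, let $\mathcal F_i$ be generated by the Lebesgue null sets, and put $B_i(\omega,x)=\{\omega\}$.

**Theorem 4.** *Let $I$ be any set. A Bayesian abstract fuzzy economy has a Bayesian fuzzy equilibrium if the following hold for each $i$.*

*B.1) $A_i$ has nonempty closed convex values. For each $\omega$, $A_i(\omega,\cdot)$ is upper semicontinuous for the weak topology of $Y$ and lower semicontinuous for the norm topology.*

*B.2) For each $\omega$:*

- *(a) $v\notin\operatorname{co}\{y:(v,y)\in P_i(\omega,x)\}$ for all $x,v$;*
- *(b) $\{v\in X_i(\omega):(v,y)\notin P_i(\omega,x)\}$ is convex for all $x,y$;*
- *(c) the graph of $P_i(\omega,\cdot)$ is open in $L\times X_i(\omega)^2$, with the weak topology for $v$ and the norm topology for $y$.*

*B.3) Either $A_i$ and $P_i$ have measurable graphs, or they are separately measurable and one of the following holds: (C1), or $I$ is measure-free.*

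*Proof.* Put
$$B_i(\omega,x)=\{v\in A_i(\omega,x):(v,y)\notin P_i(\omega,x)\text{ for all }y\in A_i(\omega,x)\}.$$
This set is nonempty by Lemma 6(a) and (c), applied to one agent with the weakly compact action set $A_i(\omega,x)$. It is convex by B.2(b). By B.1 and B.2(c), $B_i(\omega,\cdot)$ has a closed graph for the weak topology of $X_i(\omega)$, so it is upper semicontinuous.

For fixed $x$, choose measurable selections $y_n$ of $A_i(\cdot,x)$ which are norm dense in each value. By B.2(c), it suffices to test $y=y_n(\omega)$ in the definition of $B_i$. Hence $B_i$ is separately measurable. If $A_i$ and $P_i$ have measurable graphs, the same argument on the space $\Omega'$ of Lemma 1 shows that $B_i$ is reducible. Theorem 3 gives the equilibrium. $\square$

We do not know whether the set-theoretic conditions in the separately measurable cases of Theorems 3 and 4 can be omitted.

## 4. RANDOM QUASI-VARIATIONAL INEQUALITIES AND RANDOM FIXED POINTS

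In this section the index set $I$ is arbitrary. We begin with systems of random quasi-variational inequalities.

**Theorem 5.** *For each $i$, assume A.1 and A.2, and let $A_i(\omega,\cdot)$ be lower semicontinuous. Let $\psi_i:\Omega\times X\times X_i\to\mathbb R$ satisfy:*

*(a) $\psi_i(\omega,x,y)$ is lower semicontinuous in $(x,y)$ and quasi-concave in $y$;*

*(b) $\psi_i(\omega,x,x_i)\le0$;*

*(c) $A_i$ and $P_i(\omega,x)=\{y:\psi_i(\omega,x,y)>0\}$ satisfy A.4.*

*Then there is $\xi:\Omega\to X$ with measurable coordinates such that, for every $i$ and every $\omega$:*

*i) $\xi_i(\omega)\in\operatorname{cl}A_i(\omega,\xi(\omega))$;*

*ii) $\psi_i(\omega,\xi(\omega),y)\le0$ for all $y\in A_i(\omega,\xi(\omega))$.*

*Proof.* By (a) and (b), $P_i(\omega,\cdot)$ has an open graph, and $P_i(\omega,x)$ is a convex set not containing $x_i$. Apply Theorem 1 with A.3(b). $\square$

Under private information we obtain the following result for monotone operators.

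**Corollary 2.** *In the Bayesian setting, let each $A_i$ satisfy B.1 and have a measurable graph relative to $\mathcal F_i$. Let $G_i(\omega,\cdot):Y\to Y'$ be monotone and norm continuous, and let $\langle G_i(\cdot,y),v\rangle$ be $\mathcal F_i$-measurable for all $y,v$. Then there are $\mathcal F_i$-measurable maps $\xi_i$ such that, for every $i$ and every $\omega$, we have $\xi_i(\omega)\in A_i(\omega,\xi)$ and*
$$\langle G_i(\omega,\xi_i(\omega)),\xi_i(\omega)-y\rangle\le0\quad\text{for all }y\in A_i(\omega,\xi).$$

*Proof.* Let $P_i(\omega,x)=\{(v,y)\in X_i(\omega)^2:\langle G_i(\omega,y),v-y\rangle>0\}$. Its graph is measurable, and B.2(b) and (c) hold. By monotonicity, $(v,y)\in P_i(\omega,x)$ implies $\langle G_i(\omega,v),v-y\rangle>0$, which gives B.2(a). Take $\xi$ from Theorem 4. Test the equilibrium condition at $\xi_i(\omega)+t(y-\xi_i(\omega))$, divide by $t$ and let $t\downarrow0$. $\square$

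With $P_i=\emptyset$, Theorem 1 becomes a random Fan–Glicksberg theorem for products.

**Corollary 3.** *Assume A.1. Let each $A_i:\Omega\times X\to2^{X_i}$ have nonempty closed convex values and be upper semicontinuous in $x$. Suppose that the $A_i$ have measurable graphs, or that they are separately measurable and (C1) or (C2) holds. Then some $\xi$ with measurable coordinates satisfies $\xi_i(\omega)\in A_i(\omega,\xi(\omega))$ for every $i$ and every $\omega$.*

Lemma 5 also applies to compact convex sets which are not products.

**Theorem 6.** *Let $K$ be any nonempty compact convex subset of a locally convex space, and let $\mathcal B_0$ be the $\sigma$-algebra on $K$ generated by the continuous linear functionals. Let $f:\Omega\times K\to K$ be continuous in its second variable, and let $\ell\circ f$ be $\mathcal F\otimes\mathcal B_0$-measurable for every continuous linear functional $\ell$. Then there is a measurable $\xi:\Omega\to(K,\mathcal B_0)$ with $f(\omega,\xi(\omega))=\xi(\omega)$ for every $\omega$.*

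*Proof.* Let $I$ be the dual space, and embed $K$ in $\prod_{\ell\in I}\ell(K)$. By measurability, $\ell(f(\omega,x))=g_\ell(\omega,x_{J_\ell})$ for some countable $J_\ell\ni\ell$ and some jointly measurable $g_\ell$. Put
$$H_\ell(\omega)=\{x\in K:\ell(f(\omega,x))=x_\ell\},\qquad N_\ell=\emptyset.$$
Condition (a) of Lemma 5 holds. If $G$ is saturated and $z\in H_G(\omega)$, then $f(\omega,\cdot)$ maps the compact convex set $\{x\in K:x_G=z_G\}$ into itself. It has a fixed point there, which is condition (b). Lemma 5 gives $\xi$. $\square$

**Remark 3.** In Theorem 6, $\mathcal F\otimes\mathcal B_0$ cannot be replaced by $\mathcal F\otimes\mathcal B(K)$. So the product structure is essential for the Borel measurability allowed in Theorem 1.

Let $\Omega=[0,1]$ with Lebesgue measure, and let $N\subset\Omega$ be non-measurable. With the weak topology and the unit vectors $e_s$ of $\ell_2([0,1])$, put
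$$K=[0,1]\times\Big\{x\in\ell_2([0,1]):x\ge0,\ \sum_sx_s\le1\Big\},\qquad f(\omega,(t,x))=(1_N(\omega)x_\omega,\ e_\omega).$$
Each function $\omega\mapsto\langle v,e_\omega\rangle$ vanishes outside a countable set. For $c>0$, only finitely many coordinates of $x$ exceed $c$, so
$$\{(\omega,x):1_N(\omega)x_\omega>c\}=\bigcap_n\bigcup_\Delta\ \Delta\times\{x:x_s>c\text{ for some }s\in N\cap\Delta\},$$
where $\Delta$ runs over the closed dyadic intervals of length $2^{-n}$. The second factors are open. Hence every $\ell\circ f$ is $\mathcal F\otimes\mathcal B(K)$-measurable. Yet the only fixed point is $(1_N(\omega),e_\omega)$, which is not measurable.

## 5. APPENDIX

We state the known theorems on which the proofs rely.

**Theorem 7** (projection and measurable selection [3, Chapter III]). *Let $Y$ be Polish and let $T:\Omega\to2^Y$ have its graph in $\mathcal F\otimes\mathcal B(Y)$. Then $\{\omega:T(\omega)\cap B\ne\emptyset\}\in\mathcal F$ for every Borel set $B$. If the values are nonempty, there is a sequence of measurable selections which is dense in each value. Conversely, a closed-valued $T$ has a measurable graph if these sets are measurable for all open $B$.*

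**Theorem 8** (Gitik–Shelah [6]; see [5, §543]). *An atomless probability defined on all subsets of a set is not separable.*

**Theorem 9** (Sikorski; see [5, §314]). *A homomorphism from a subalgebra of a Boolean algebra into a complete Boolean algebra extends to the whole algebra. The measure algebra of a finite measure is complete.*

**Theorem 10** (von Neumann–Maharam; see [5, §341]). *Every complete probability space has a lifting: a positive unital algebra homomorphism $\rho$ from $L_\infty(\mu)$ to the bounded measurable functions such that $\rho(g)$ represents $g$.*

**Theorem 11** (Hewitt–Marczewski–Pondiczery; see [15]). *A product of at most $\mathfrak c$ separable spaces is separable. In any product of separable spaces, every disjoint family of nonempty open sets is countable.*

**Theorem 12** (Diestel, see [22]; Eberlein–Šmulian, see [5, §462]). *Let a correspondence into a separable Banach space $Y$ be integrably bounded, with a measurable graph and nonempty convex weakly compact values. Then its integrable selections form a weakly compact subset of $L_1(\mu,Y)$. In a weakly compact subset of a Banach space, every closure point of a set is the limit of a sequence from that set. The same holds in countable products of such sets, since these embed as weakly compact subsets of an $\ell_2$-sum.*

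**Theorem 13** (Fan–Glicksberg). *A correspondence from a nonempty compact convex subset of a locally convex space into itself, with a closed graph and nonempty convex values, has a fixed point.*
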